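# The marginal effect of connections: a sharp threshold and minimax rates for edge interventions in sparse random networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When connections are the treatment, the treatment also creates the paths along which interference travels. We study what one network reveals about edge interventions when no exclusion neighborhood is specified. Edges are independent with probabilities $O(1/n)$, and neighborhoods grow by a factor $c>1$ per step. Outcomes are bounded and arbitrarily heterogeneous, and their dependence on the realized network beyond distance $r$ decays as $\rho^r$. We show that the marginal effect of raising the log odds of every edge is uniformly consistently estimable if and only if $\rho^2c<1$. In that case, the minimax error is $n^{-\alpha}$ up to logarithmic factors, where

$$\alpha=\frac12-\frac{\log c}{4\log(1/\rho)}.$$

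An estimator that weights outcomes by centered self-avoiding paths attains this rate. It keeps the same exponent, in probability, when $\rho$ is unknown and the edge probabilities are fitted by a correctly specified Bernoulli exponential random graph model. In contrast, for a fixed shift in log odds that leaves the growth factor above one, the minimax error under a uniform version of the decay condition is a negative power of $\log n$.

**Keywords:** design-based framework; interference; minimax rate; self-avoiding path; stochastic intervention

## 1 Introduction

Most methods for causal inference under interference assign treatments to units and regard the network as a fixed map of who can affect whom. Chen, Hu and Jiang (2026) instead make the edges the treatment. They define estimands by shifting the log odds of edge formation and estimate them by inverse probability weighting. Their theory requires each outcome to depend only on the edges inside an exclusion neighborhood chosen in advance. It also treats the fitted network model as known.

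A neighborhood chosen in advance is hard to reconcile with the way connections work. A new rail link gives a city access to the cities beyond its new partner, and the identity of those cities depends on the other treatments. Every potential edge may therefore matter to every unit. What can plausibly be assumed is that an edge matters little when it is far away *in the realized network*.

We determine what this assumption allows one to learn from a single network. Suppose that edges are independent with probabilities $O(1/n)$, that neighborhoods grow as $c^r$, and that outcomes are bounded with interference decaying as $\rho^r$. Our main result, Theorem 2, concerns the marginal effect of connections, that is, the slope of the policy curve at the status quo. This effect is uniformly estimable exactly when $\rho^2c<1$, and we find the minimax exponent throughout that region. The threshold has the form of the Kesten and Stigum (1966) bound. It is weaker than the condition $\rho c<1$ obtained by summing influences over a neighborhood.

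Attaining the exponent requires a different weight from the usual one. The linearized inverse probability weight has too large a variance, because many units share each edge. We replace it by a sum over paths in which every edge indicator is centered. The centering removes the shared fluctuation and also makes the weight insensitive to estimation of the edge probabilities (Theorem 3). Theorem 4 explains the focus on the marginal effect: fixed shifts that keep the growth factor above one admit only logarithmic rates.

Our decay condition adapts the approximate neighborhood interference of Leung (2022), where the network is fixed. It is closest to the continuity condition on rooted networks of Auerbach, Guo and Tabord-Meehan (2021), whose estimation theory uses many independent networks. Derivatives of policy curves are studied by Hu, Li and Wager (2022). Li and Wager (2022) estimate indirect effects of unit-level treatments on random graphs by balancing leading eigenvectors, and our centering serves a similar purpose. Loomba and Eckles (2026) derive off-policy weights from prespecified Fourier supports. Their consistency condition limits the overlap of fixed influence sets, which here can contain all pairs. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) give minimax bounds for unit-level treatments on a fixed graph, and Kuriksha and Hung (2026) treat the edges of a fixed graph under a linear exposure model. These results do not cover a single network in which the treatment generates the interference paths.

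Several tools are borrowed. Self-avoiding path statistics come from community detection (Massoulié, 2014; Hopkins and Steurer, 2017; Mossel, Neeman and Sly, 2018). The difficulty here is that they multiply unknown nonlinear functions of the same edges. We handle this with the degree argument of Schramm and Steif (2010) and a contraction argument in the spirit of path coupling (Bubley and Dyer, 1997).

Section 2 sets out the framework, Section 3 states the results, and Section 4 concludes. The Supplementary Material contains all proofs.

## 2 A causal framework for interference along realized connections

### 2.1 Setup

There are $n$ units. For each unordered pair $e$, the indicator $A_e$ records a connection. The potential outcomes $Y_i(\boldsymbol a)\in[-1,1]$ are fixed functions of the adjacency matrix, and we observe $\boldsymbol A$ and $Y_i=Y_i(\boldsymbol A)$.

The $A_e$ are independent with probabilities $p_e\in[0,1)$, which may depend on covariates. In an observational study, this formulation presumes unconfoundedness. The matrix $P=(p_{ij})$, with zero diagonal, is known except in Theorem 3. Write

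$$X_e=A_e-p_e,\qquad \nu_e=p_e(1-p_e),\qquad L=\log n.$$

**Assumption 1** (Sparsity). There are $\kappa\ge1$ and $c>1$ such that $(P^r\mathbf 1)_i\le\kappa c^r$ for all $i$ and $0\le r\le n$.

**Assumption 2** (Diffuse connections). For the same constants, $p_e\le\kappa/n$ for all $e$, and $(P^r\mathbf 1)_i\ge c^r/\kappa$ for all $i$ and $0\le r\le n$.

The number $c$ may depend on $n$ if it converges. In that case, strict inequalities involving $c$ refer to its limit.

Both assumptions hold for the Erdős–Rényi graph with $p_e=c/n$. They also hold for the Bernoulli exponential random graph model (ERGM)

$$\operatorname{logit}p_e(\eta)=-\log n+\eta^\top z_e \tag{1}$$

with fixed $\eta$ and bounded covariates $z_e\in\mathbb R^d$, when the largest eigenvalue $c$ of $P$ has a limit above one. The reason is that the leading eigenvector has entries of comparable size. Infeasible pairs may be given probability zero as long as this remains true.

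Let $B_r(i)$ and $\partial_r(i)$ be the sets of units at distance at most $r$ and exactly $r$ from $i$ in $\boldsymbol A$, with $B_{-1}(i)=\emptyset$. Let $J_r(i)$ be the set of pairs with an endpoint in $B_{r-1}(i)$. These are the pairs queried by $r$ rounds of breadth-first search from $i$. Let $\mathcal F_{i,r}$ be the information revealed by that search, including the labels of the units reached.

**Assumption 3** (Decaying interference). For a fixed $\rho\in(0,1)$ and every $r\ge0$,

$$\frac1n\sum_i\mathbb E\operatorname{var}(Y_i\mid\mathcal F_{i,r})\le\rho^{2r}.$$

Denote this class of potential outcomes by $\mathcal Y_2(\rho)$. Its subclass $\mathcal Y_\infty(\rho)$ imposes the uniform condition

$$|Y_i(\boldsymbol a)-Y_i(\boldsymbol a')|\le\rho^r\quad\text{whenever $\boldsymbol a'$ agrees with $\boldsymbol a$ on the set $J_r(i)$ computed in $\boldsymbol a$.}$$

For example, $\mathcal Y_\infty(\rho)$ contains the access measure $\rho^{d_i}$, where $d_i$ is the distance from $i$ to an unknown set of hubs. After rescaling, it also contains linear-in-means equilibria with bounded shocks and peer coefficient at most $\rho$ in absolute value.

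Assumption 3 and the local interference assumption of Chen, Hu and Jiang are not nested. Theirs lets an edge affect a nearby unit that no path joins to it. Ours lets interference have unlimited range.

### 2.2 Causal estimands under stochastic interventions

Let $\mathbb P_\lambda$ multiply the odds of every edge by $\exp(\lambda)$, and define

$$\theta(\lambda)=\frac1n\sum_i\mathbb E_\lambda Y_i.$$

With independent edges, this is the intervention of Chen, Hu and Jiang, an edge version of the incremental intervention of Kennedy (2019).

Write $\boldsymbol a\pm e$ for the network with $e$ switched on or off, and set $\nabla_eg(\boldsymbol a)=g(\boldsymbol a+e)-g(\boldsymbol a-e)$. The *marginal effect of connections* is

$$\tau=\theta'(0)=\frac1n\sum_i\sum_e\nu_e\,\mathbb E\nabla_eY_i=\frac1n\sum_i\mathbb E\Big(Y_i\sum_eX_e\Big). \tag{2}$$

Thus $n\tau/\sum_e\nu_e$ is the average effect of one additional edge on the total outcome, including spillovers at every distance.

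All bounds below are for sufficiently large $n$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\kappa$, $\rho$, the limit of $c$ and, where they appear, $\lambda$, $d$ and the bound on the covariates.

## 3 Identification and estimation

### 3.1 Identification

The score $\sum_eX_e$ in (2) is too variable to serve as a weight. Its local version, and the corresponding estimator, are

$$U_{i,r}=\sum_{e\in J_r(i)}X_e,\qquad \tilde\tau_R=\frac1n\sum_iY_iU_{i,R}.$$

This is the derivative at $\lambda=0$ of the inverse probability weighting estimator on realized neighborhoods.

**Theorem 1.** *Suppose Assumptions 1 and 3 hold and $\rho^2c<1$. For every integer $R\ge1$ with $c^R\le n$,*

$$|\mathbb E\tilde\tau_R-\tau|\lesssim(\rho^2c)^{R/2},\qquad \mathbb E|\tilde\tau_R-\tau|\lesssim(\rho^2c)^{R/2}+L^2\frac{c^R}{\sqrt n}.$$

The part of an outcome determined at distance $r$ has size $\rho^r$, while $U_{i,r}$ has size $c^{r/2}$. Their product gives the condition $\rho^2c<1$. Theorem 1 does not use Assumption 2, so it also gives consistency for spatial designs in which each unit has few possible partners.

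The factor $c^R$ cannot be removed for this estimator. Suppose Assumption 2 holds, $c^R=o(n)$ and $Y_i\equiv1$. By Lemma S1, the covariance of $\tilde\tau_R$ with $\sum_eX_e$ is of order $c^R$. Its standard deviation is therefore at least of order $c^R/\sqrt n$.

### 3.2 Estimation based on centered paths

A *path* of length $l$ is a sequence $\gamma$ of $l+1$ distinct units, whether or not they are connected in $\boldsymbol A$. Let $X_\gamma$, $p_\gamma$ and $\nu_\gamma$ be the products of $X_e$, $p_e$ and $\nu_e$ over its consecutive pairs. Define

$$T_{i,l}=\sum_{\gamma\text{ from }i\text{ of length }l}X_\gamma,\qquad W_i=\sum_{l=1}^RT_{i,l},\qquad \hat\tau_R=\frac1n\sum_iY_iW_i.$$

When $c^R$ is much smaller than $n$, each $W_i$ differs from $U_{i,R}$ by a small relative amount. Summed over units, these small differences cancel the fluctuation that the $U_{i,R}$ share.

The weights can be approximated by color coding (Alon, Yuster and Zwick, 1995). Color the units at random with $l+1$ colors, and sum $X_\gamma$ over paths with distinct colors by dynamic programming, in $O(2^ln^2)$ steps. Dividing by $q=(l+1)!/(l+1)^{l+1}$ gives an unbiased estimate of $T_{i,l}$ with second moment at most $\kappa c^l/q$. Averaging $\lceil n/q\rceil$ colorings adds an error of order $(c^l/n)^{1/2}$, which does not affect Theorem 2. Since $l=O(\log n)$, the running time is polynomial in $n$.

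### 3.3 Asymptotic properties

Set

$$\alpha=\frac12-\frac{\log c}{4\log(1/\rho)},\qquad R_*=\Big\lfloor\frac{\log n}{2\log(1/\rho)}\Big\rfloor .$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\rho^2c<1$, then for every integer $R\ge1$ with $c^R\le n$,*

$$\sup_{\mathcal Y_2(\rho)}\mathbb E|\hat\tau_R-\tau|\lesssim(\rho^2c)^{R/2}+L^5\Big(\frac{c^R}{n}\Big)^{1/2}.$$

*At $R=R_*$, the right side is of order $L^5n^{-\alpha}$.*

*(b) For every $\rho\in(0,1)$, there is $b>0$ such that every estimator $\hat\tau$ satisfies*

$$\sup_{\mathcal Y_\infty(\rho),\ |\tau|\le1}\mathbb P\big\{|\hat\tau-\tau|\ge b\min(1,n^{-\alpha})\big\}\ge\frac14 .$$

For fixed $c$, a uniformly consistent estimator therefore exists over either class if and only if $\rho^2c<1$, and the minimax exponent is then $\alpha$. For instance, at $\rho=1/c$ the optimal rate is $n^{-1/4}$ up to logarithms, whereas Theorem 1 gives $n^{-1/6}$. Near the threshold, the optimal neighborhoods contain almost $n$ units on the logarithmic scale. They overlap heavily and are not trees, and the proof allows for this.

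We next dispense with knowledge of $P$ and $\rho$. Let $\hat\tau_R(\hat\eta)$ use fitted probabilities from (1), and let $\hat c$ be the largest eigenvalue of $P(\hat\eta)$. Put $s_R=L^7(\hat c^R/n)^{1/2}$, and let $\bar R$ be the largest $R\le n$ with $\hat c^R\le n/2$. Following Lepski (1990), let $\hat R$ be the smallest $R\ge1$ such that

$$|\hat\tau_R(\hat\eta)-\hat\tau_{R'}(\hat\eta)|\le2s_{R'}\quad\text{for all }R\le R'\le\bar R.$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\rho^2c<1$. Suppose (1) holds on a known set of feasible pairs, with $p_e=0$ elsewhere, $d$ fixed and covariates bounded. Let $\hat\eta$ be a function of $\boldsymbol A$ with $\mathbb P(\|\hat\eta-\eta\|_\infty\le L/\sqrt n)\to1$. Then, with probability tending to one uniformly over $\mathcal Y_2(\rho)$,*

$$|\hat\tau_{\hat R}(\hat\eta)-\tau|\lesssim L^7n^{-\alpha}\qquad\text{and}\qquad|\hat\tau_{R_*}(\hat\eta)-\tau|\le s_{R_*}\asymp L^7n^{-\alpha}.$$

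The maximum likelihood estimator qualifies when the eigenvalues of $n^{-1}\sum_e\nu_ez_ez_e^\top$ are bounded away from zero. Indeed, the log-likelihood is concave, its score at $\eta$ is $O_{\mathbb P}(\sqrt n)$, and its curvature near $\eta$ is of order $n$. When $\rho$ is specified, the second bound gives a conservative confidence interval that accounts for estimation of the network model.

Finally, we return to a fixed shift.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Fix $\rho\in(0,1)$ and $\lambda\ne0$ with $c_\lambda=c\exp(\lambda)>1$. Then*

$$\inf_{\hat\theta}\sup_{\mathcal Y_\infty(\rho)}\mathbb E|\hat\theta-\theta(\lambda)|\asymp(\log n)^{-\log(1/\rho)/\log c_\lambda}.$$

No geometric rate of decay, however fast, gives a polynomial rate for such a shift. The root-$n$ rates available with bounded exclusion neighborhoods thus do not extend to this model.

## 4 Concluding remarks

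In sparse, diffuse networks with independent edges, the marginal value of a connection can be learned without an exclusion neighborhood or an outcome model exactly when $\rho^2c<1$. This is a statement about worst cases. A structured outcome model may remain estimable beyond the threshold.

Several questions remain open. We have not optimized the logarithmic factors or derived a limiting distribution, and we have not studied finite-sample performance. For designs that violate Assumption 2, we have only the upper bound of Theorem 1. ERGMs with dependent edges would require a substitute for the orthogonality of centered paths.

# Supplementary Material

## S1 Proofs

The letters $b$ and $C$ denote positive constants that may change from line to line. We repeatedly use two facts.

- If pairs are queried sequentially, with each choice determined by earlier answers, then the unqueried pairs keep their original product law given the answers. In particular, $U_{i,r}=\mathbb E(\sum_eX_e\mid\mathcal F_{i,r})$.
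- Products of the $X_e$ over different sets of pairs are orthogonal. In particular, $\mathbb ET_{i,l}^2\le(P^l\mathbf 1)_i\le\kappa c^l$, and so $\mathbb EW_i^2\lesssim c^R$.

### S1.1 Preliminary lemmas

Let $V_{i,r}=\sum_{e\in J_r(i)}\nu_e$, so that $V_{i,r}\le\kappa c|B_{r-1}(i)|$. For $|t|\le1$ we have $\mathbb E\exp(tX_e)\le\exp(t^2\nu_e)$. Optional stopping along the search gives

$$\mathbb EU_{i,r}^2=\mathbb EV_{i,r},\qquad\mathbb E\exp(tU_{i,r}-t^2V_{i,r})\le1. \tag{S1}$$

**Lemma S1.** *(a) Under Assumption 1, for all $i$, $r\le n$ and $x\ge0$,*

$$\mathbb P(|B_r(i)|>xc^r)+\mathbb P(|U_{i,r}|>xc^{r/2})\le C\exp(-bx).$$

*(b) Under Assumptions 1 and 2, there is $b_0>0$ such that $\mathbb EV_{i,r}\asymp c^r$ and $\mathbb E|U_{i,r}|\asymp c^{r/2}$ whenever $r\ge1$ and $c^r\le b_0n$.*

*Proof.* Drop the index $i$. Given $\mathcal F_s$, the units $w\notin B_s$ join $\partial_{s+1}$ independently. The probability for $w$ lies between $\mu_w-\mu_w^2$ and $\mu_w$, where $\mu_w=\sum_{u\in\partial_s}p_{uw}$.

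(a) For a nonnegative vector $\psi$,

$$\mathbb E\Big\{\exp\Big(\sum_{w\in\partial_{s+1}}\psi_w\Big)\Bigm|\mathcal F_s\Big\}\le\exp\Big(\sum_{u\in\partial_s}[P\{\exp(\psi)-\mathbf 1\}]_u\Big).$$

Define $\psi^0=tc^{-r}\mathbf 1$ and $\psi^{j+1}=P\{\exp(\psi^j)-\mathbf 1\}$. Put $\beta_j=\prod_{s<j}(1+2\kappa tc^{s-r})$, and choose a constant $t>0$ with $2\kappa t\le1$ and $\beta_r\le2$. Since $\exp(x)-1\le x(1+x)$ on $[0,1]$, induction gives

$$\psi^j\le tc^{-r}\beta_jP^j\mathbf 1\le2\kappa tc^{j-r}\mathbf 1\qquad(j\le r).$$

Hence $\mathbb E\exp(t|\partial_r|/c^r)\le\exp(1)$. Now $|B_r|/c^r=\sum_{s\le r}c^{s-r}|\partial_s|/c^s$, and the weights $c^{s-r}$ have bounded sum. Convexity gives $\mathbb E\exp(b|B_r|/c^r)\le C$.

For $t=\pm b'c^{-r/2}$ with $b'$ small, (S1) and Cauchy–Schwarz give $\mathbb E\exp(tU_r/2)\le\{\mathbb E\exp(t^2V_r)\}^{1/2}\le C$. Markov's inequality completes (a).

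(b) Let $Z_s=\sum_{u\in\partial_s}(P^{r-s}\mathbf 1)_u$. Since $\mu_w\le\kappa|B_s|/n$,

$$\mathbb E(Z_{s+1}\mid\mathcal F_s)\ge\sum_{w\notin B_s}(\mu_w-\mu_w^2)(P^{r-s-1}\mathbf 1)_w\ge Z_s-Cc^{r-s}|B_s|^2/n.$$

Summing over $s<r$ and using (a), we get $\mathbb E|\partial_r|\ge c^r/\kappa-Cc^{2r}/n\gtrsim c^r$ if $b_0$ is small. Because $V_r\gtrsim|\partial_{r-1}|$, it follows that $\mathbb EV_r\asymp c^r$. Finally, Hölder's inequality gives

$$(\mathbb EU_r^2)^{3/2}/(\mathbb EU_r^4)^{1/2}\le\mathbb E|U_r|\le(\mathbb EU_r^2)^{1/2},$$

and both ends are of order $c^{r/2}$. $\square$

Let $\Omega$ be the event that $|B_r(i)|\le L^3c^r$ and $|U_{i,r}|\le L^3c^{r/2}$ for all $i$ and $r\le n$. By Lemma S1,

$$\mathbb P(\Omega^c)\le\exp(-bL^3). \tag{S2}$$

The next lemma bounds a variance by the number of searches that read any one pair. For searches fixed in advance, such bounds are familiar from read-$k$ families (Gavinsky et al., 2015). Our searches depend on the edges, so we give a proof.

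**Lemma S2.** *Suppose Assumption 1 holds, $k\ge1$ and $c^k\le n$. If $f_i$ is $\mathcal F_{i,k}$-measurable and $|f_i|\le n^2$, then*

$$\operatorname{var}\Big(\frac1n\sum_if_i\Big)\lesssim\frac{L^4c^k}{n}\,\sigma^2+n^{-4},\qquad\text{where }\sigma^2=\frac1n\sum_i\operatorname{var}f_i.$$

*Proof.* Let $\Pi_i=\mathbb E(\cdot\mid\mathcal F_{i,k})$, $\Pi=n^{-1}\sum_i\Pi_i$ and $\mathcal E(g)=\sum_e\nu_e\mathbb E(\nabla_eg)^2$. The Efron–Stein inequality states that $\operatorname{var}g\le\mathcal E(g)$.

*Step 1: one search.* Write $J=J_k(i)$. We claim that

$$\mathcal E(\Pi_ig)\le k\sum_e\nu_e\mathbb E\{\mathbf 1(e\in J)(\nabla_eg)^2\}. \tag{S3}$$

Fix $e$. The event $\{e\in J\}$ does not depend on $A_e$, and $\nabla_e\Pi_ig=0$ off this event. Let $J^\pm$ and $\mathcal G^\pm$ be the queried set and the information of the search in $\boldsymbol A\pm e$. Adding an edge cannot increase distances, so $J^-\subset J^+$ and $\mathcal G^-\subset\mathcal G^+$. Put $g^+=g(\boldsymbol A+e)$. On $\{e\in J\}$,

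$$\nabla_e\Pi_ig=\mathbb E(\nabla_eg\mid\mathcal G^-)+\{\mathbb E(g^+\mid\mathcal G^+)-\mathbb E(g^+\mid\mathcal G^-)\},$$

and the two terms are orthogonal given $\mathcal G^-$.

Pass from $\mathcal G^-$ to $\mathcal G^+$ by running the search in $\boldsymbol A+e$ and querying only new pairs. A query of $e'$ changes the conditional mean of $g^+$ by $X_{e'}$ times the current conditional mean of $\nabla_{e'}g^+$. Orthogonality of these increments and Jensen's inequality give

$$\mathbb E(\nabla_e\Pi_ig)^2\le\mathbb E\{\mathbf 1(e\in J)(\nabla_eg)^2\}+\sum_{e'\ne e}\nu_{e'}\mathbb E\{\mathbf 1(e'\in J^+\setminus J^-)(\nabla_{e'}g^+)^2\}.$$

Multiply by $\nu_e$ and sum over $e$. For $\phi\ge0$ we have $\nu_e\mathbb E\phi(\boldsymbol A+e)\le\mathbb E\{A_e\phi(\boldsymbol A)\}$. The double sum is therefore at most

$$\sum_{e'}\nu_{e'}\mathbb E\big[(\nabla_{e'}g)^2\,\#\{e:A_e=1,\ e'\in J(\boldsymbol A)\setminus J(\boldsymbol A-e)\}\big].$$

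If $e'\in J(\boldsymbol A)$, fix a path of at most $k-1$ present edges from $i$ to an endpoint of $e'$. Every $e$ counted above lies on that path. The count is thus at most $(k-1)\mathbf 1(e'\in J)$, which proves (S3).

*Step 2: contraction.* Let $N_e=\#\{i:e\in J_k(i)\}$. On $\Omega$ we have $N_e\le N:=2L^3c^k$. Set $\Lambda=\sqrt k\,N/n$, which is $O(L^4c^k/n)$. If $\Lambda>1/3$, the lemma follows from the trivial bound $\sigma^2$, so assume $\Lambda\le1/3$.

By Cauchy–Schwarz, $(\nabla_e\Pi g)^2\le n^{-2}N_e\sum_i(\nabla_e\Pi_ig)^2$. By (S3), $\sum_i\mathcal E(\Pi_ig)\le k\sum_e\nu_e\mathbb E\{N_e(\nabla_eg)^2\}$. Use $N_e\le N+n\mathbf 1(\Omega^c)$ in both inequalities, together with $\sum_e\nu_e\lesssim n$. This gives

$$\mathcal E(\Pi g)\le\Lambda^2\mathcal E(g)+Cn^2\|g\|_\infty^2\,\mathbb P(\Omega^c).$$

*Step 3: iteration.* Let $F=n^{-1}\sum_i(f_i-\mathbb Ef_i)$. The operator $\Pi$ preserves means and does not increase supremum norms. Iterating Step 2 yields

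$$\|\Pi^tF\|_2^2\le\mathcal E(\Pi^tF)\lesssim n^5\Lambda^{2t}+n^6\,\mathbb P(\Omega^c).$$

Moreover, $\Pi$ is self-adjoint with spectrum in $[0,1]$, and $x\le3\Lambda+\{x/(3\Lambda)\}^{2t}$ on that interval. Take $t=\lceil9L\rceil$. By (S2) and $3\Lambda\ge1/n$,

$$\mathbb E(F\,\Pi F)\le3\Lambda\|F\|_2^2+Cn^59^{-t}+Cn^{6+2t}\exp(-bL^3)\le3\Lambda\|F\|_2^2+n^{-12}.$$

On the other hand,

$$\|F\|_2^2=\frac1n\sum_i\mathbb E\{(\Pi_iF)(f_i-\mathbb Ef_i)\}\le\sigma\{\mathbb E(F\,\Pi F)\}^{1/2}.$$

Since $\sigma^2\le n^4$, we obtain $\|F\|_2^4\le3\Lambda\sigma^2\|F\|_2^2+n^{-8}$. Hence $\|F\|_2^2\le3\Lambda\sigma^2+n^{-4}$. $\square$

### S1.2 Proof of Theorem 1

Let $Y_{i,k}=\mathbb E(Y_i\mid\mathcal F_{i,k})$, $D_{i,0}=Y_{i,0}$ and $D_{i,k}=Y_{i,k}-Y_{i,k-1}$ for $k\ge1$. The search ends within $n$ rounds, so Assumption 3 gives

$$Y_i=\sum_{k=0}^nD_{i,k}\ \text{ almost surely},\qquad\frac1n\sum_i\mathbb ED_{i,k}^2\le\rho^{2k-2}. \tag{S4}$$

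Set $\tau_k=n^{-1}\sum_i\mathbb E(D_{i,k}U_{i,k})$. By (2), $\tau=\sum_k\tau_k$, while $\mathbb E\tilde\tau_R=\sum_{k\le R}\tau_k$. Cauchy–Schwarz and Lemma S1 give $|\tau_k|\lesssim(\rho^2c)^{k/2}$. Therefore

$$\Big|\tau-\sum_{k\le R}\tau_k\Big|\lesssim(\rho^2c)^{R/2}, \tag{S5}$$

which is the first claim.

Replacing $Y_i$ by $Y_{i,R}$ in $\tilde\tau_R$ preserves its mean and changes it by $O\{(\rho^2c)^{R/2}\}$ in expected absolute value. Apply Lemma S2 to $f_i=Y_{i,R}U_{i,R}$, for which $\sigma^2\lesssim c^R$. This gives the second claim. $\square$

### S1.3 Proof of Theorem 2

We interpolate between the path weights and the score. For $0\le k<l$, let $\Gamma_{i,k,l}$ be the set of paths of length $l-k$ that start in $\partial_k(i)$ and have all their other units outside $B_k(i)$. Define

$$H_{i,k,l}=\sum_{\gamma\in\Gamma_{i,k,l}}X_\gamma,\qquad H_{i,l,l}=U_{i,l}-U_{i,l-1}.$$

Then $H_{i,0,l}=T_{i,l}$. The paths in $\Gamma_{i,k,l}$ have distinct sets of pairs, and none uses a pair in $J_k(i)$.

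**Lemma S3.** *Under Assumptions 1 and 2, for $0\le k\le R\le n$,*

$$\Big\|W_i-U_{i,k}-\sum_{l=k+1}^RH_{i,k,l}\Big\|_2\lesssim\Big(\frac{Rc^{R+k}}n\Big)^{1/2}.$$

*Proof.* The variable inside the norm equals $\sum_{l\le R}\sum_{s<\min(k,l)}(H_{i,s,l}-H_{i,s+1,l})$. By the triangle inequality and geometric summation, it suffices to prove

$$\mathbb E(H_{i,s,l}-H_{i,s+1,l})^2\lesssim l\,c^{l+s}/n. \tag{S6}$$

If $l=s+1$, the difference is minus the sum of $X_e$ over pairs inside $\partial_s(i)$. Its second moment is at most $\kappa\mathbb E|\partial_s(i)|^2/n\lesssim c^{2s}/n$.

Otherwise let $m=l-s-1\ge1$, and condition on $\mathcal F_{i,s}$. For $w\notin B_s(i)$, let $N_w$ count the edges from $\partial_s(i)$ to $w$. These counts are independent, with means $\mu_w\le\mu:=\kappa|\partial_s(i)|/n$. The difference in (S6) equals $\sum_\gamma\zeta_\gamma X_\gamma$, summed over paths $\gamma=(w_0,\dots,w_m)$ outside $B_s(i)$, where

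$$\begin{aligned}\zeta_\gamma&=N_{w_0}-\mu_{w_0}-\mathbf 1(N_{w_0}\ge1,\ N_{w_1}=\dots=N_{w_m}=0)\\&=(N_{w_0}-1)_+-\mu_{w_0}+\mathbf 1(N_{w_0}\ge1,\ N_{w_t}\ge1\text{ for some }t\ge1).\end{aligned}$$

Since $(N_w-1)_+^2\le N_w(N_w-1)$, the conditional second moment of $\zeta_\gamma$ is at most $3(m+2)\mu^2$. The $X_\gamma$ are conditionally independent of the counts, and each set of pairs arises from at most two paths. The conditional second moment of the difference is therefore at most

$$6(m+2)\mu^2\sum_\gamma p_\gamma\le6(m+2)\mu^2\,n\kappa c^m.$$

Taking expectations and using $\mathbb E\mu^2\lesssim c^{2s}/n^2$ proves (S6). $\square$

**Lemma S4.** *Suppose Assumption 1 holds. Let $0\le k<l\le n$, $m=l-k$ and $K=\max_u|B_k(u)|$. If each $f_i$ is $\mathcal F_{i,k}$-measurable, then*

$$\mathbb E\Big(\sum_if_iH_{i,k,l}\Big)^2\le\kappa(m+3)c^m\,\mathbb E\Big(K^2\sum_if_i^2\Big).$$

*Proof.* Abbreviate $H_i=H_{i,k,l}$. For each $j$, write $H_i=H'_{ij}+H''_{ij}$, where $H'_{ij}$ collects the paths that avoid $B_{k-1}(j)$.

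Condition on the searches from both $i$ and $j$, and call this information $\mathcal G_{ij}$. As polynomials in the unqueried $X_e$, the variables $H'_{ij}$ and $H'_{ji}$ are homogeneous of degree $m$. The variables $H''_{ij}$ and $H''_{ji}$ have degree less than $m$, because each of their paths contains a queried pair. The two kinds are thus conditionally orthogonal, and

$$\mathbb E(f_if_jH_iH_j)=\mathbb E(f_if_jH'_{ij}H'_{ji})+\mathbb E(f_if_jH''_{ij}H''_{ji}). \tag{S7}$$

In the first term, two paths contribute only if they are equal or reverses of each other. Hence

$$0\le\mathbb E(H'_{ij}H'_{ji}\mid\mathcal G_{ij})\le M_{ij}:=\sum_{u\in\partial_k(i)}\sum_{w\in\partial_k(j)}\{\kappa c^m\mathbf 1(u=w)+(P^m)_{uw}\}.$$

Each $w$ belongs to $\partial_k(j)$ for at most $K$ units $j$. The symmetric matrix $(M_{ij})$ therefore has row sums at most $2\kappa c^mK^2$. Summed over $i$ and $j$, the first terms of (S7) contribute at most $2\kappa c^m\mathbb E(K^2\sum_if_i^2)$.

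The second terms contribute at most $\sum_i\mathbb E\{f_i^2\sum_j(H''_{ij})^2\}$. By the same orthogonality,

$$\begin{aligned}\mathbb E\{(H''_{ij})^2\mid\mathcal F_{i,k}\}&=\mathbb E\{H_i^2-(H'_{ij})^2\mid\mathcal F_{i,k}\}\\&=\sum_{\gamma\in\Gamma_{i,k,l}}\nu_\gamma\,\mathbb P\{\gamma\text{ meets }B_{k-1}(j)\mid\mathcal F_{i,k}\}.\end{aligned}$$

A given path meets $B_{k-1}(j)$ for at most $(m+1)K$ units $j$. Also, $\sum_\gamma\nu_\gamma$ is $\mathcal F_{i,k}$-measurable and at most $\kappa c^m|\partial_k(i)|\le\kappa c^mK$. The second terms therefore contribute at most $\kappa(m+1)c^m\mathbb E(K^2\sum_if_i^2)$. $\square$

*Proof of part (a).* By Cauchy–Schwarz and Assumption 3,

$$\mathbb E\Big|\frac1n\sum_i(Y_i-Y_{i,R})W_i\Big|\lesssim(\rho^2c)^{R/2}.$$

In view of (S5), it remains to compare $n^{-1}\sum_iD_{i,k}W_i$ with $\tau_k$ for $0\le k\le R$. Split $W_i$ into the three parts in Lemma S3. Note that $R\lesssim L$, and put

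$$\epsilon_k=(\rho^2c)^{k/2}(c^R/n)^{1/2}.$$

*The remainder.* By (S4), Lemma S3 and Cauchy–Schwarz, its contribution has expected absolute value $O(L^{1/2}\epsilon_k)$.

*The terms $H_{i,k,l}$.* Apply Lemma S4 with $f_i=D_{i,k}$. We have $K\le L^3c^k$ on $\Omega$, while $K\le n$ and $|D_{i,k}|\le2$ always. By (S2) and (S4),

$$\Big\|\frac1n\sum_iD_{i,k}H_{i,k,l}\Big\|_2\lesssim L^{7/2}\rho^k\Big(\frac{c^{l+k}}n\Big)^{1/2}+n^{-2}.$$

The sum over $k<l\le R$ is $O(L^{7/2}\epsilon_k+Ln^{-2})$.

*The term $U_{i,k}$.* It vanishes for $k=0$. For $k\ge1$, apply Lemma S2 with $f_i=D_{i,k}U_{i,k}$, whose average has mean $\tau_k$. By (S2) and (S4), $\sigma^2\lesssim L^6c^k\rho^{2k}+n^{-5}$. The average thus has standard deviation

$$O(L^5\rho^kc^k/\sqrt n+n^{-2})=O(L^5\epsilon_k+n^{-2}).$$

Because $\rho^2c<1$, we have $\sum_k\epsilon_k\lesssim(c^R/n)^{1/2}$. Summing over $k$ proves the bound. At $R=R_*$, we have $\rho^R\asymp n^{-1/2}$ and $c^R\asymp n^{1-2\alpha}=o(n)$, which gives the stated rate. $\square$

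*Proof of part (b).* We use Le Cam's method with two priors. Let $r$ be the largest integer with $\rho^r\ge n^{-1/2}$ and $c^r\le b_0n$. Then $c^r\asymp\min(n,n^{1-2\alpha})$. For a small constant $b_1\le1/(4\pi)$, set $\epsilon=b_1n^{-1/2}$ and

$$Y_i^\pm(\boldsymbol a)=\xi_i\pm\epsilon\operatorname{sgn}U_{i,r}(\boldsymbol a),\qquad|\xi_i|\le\tfrac12 .$$

These outcomes are determined by $r$ rounds of search and vary by at most $2\epsilon\le\rho^r$. They therefore lie in $\mathcal Y_\infty(\rho)$. By (2) and Lemma S1(b), their marginal effects are $\pm\Delta$, where

$$\Delta=\frac\epsilon n\sum_i\mathbb E|U_{i,r}|\asymp b_1\min(1,n^{-\alpha}).$$

This number does not depend on the $\xi_i$, and $\Delta\le1$ if $b_1$ is small.

Draw the $\xi_i$ independently of each other and of $\boldsymbol A$, with density $h(x)=2\cos^2(\pi x)$ on $[-\tfrac12,\tfrac12]$. Since $\int\{(\sqrt h)'\}^2=\pi^2$,

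$$\int\big\{\sqrt{h(x-\epsilon)}-\sqrt{h(x+\epsilon)}\big\}^2dx\le4\pi^2\epsilon^2.$$

Given $\boldsymbol A$, the observed outcomes are independent under either prior. The two laws of the data thus have squared Hellinger distance at most $4\pi^2n\epsilon^2\le1/4$, and total variation distance at most $1/2$.

Testing between the priors by the sign of $\hat\tau$ must then err with probability at least $1/4$ under one of them. An error implies $|\hat\tau-\tau|\ge\Delta$. Since a supremum dominates a prior average, the result follows. $\square$

### S1.4 Proof of Theorem 3

First consider a deterministic perturbation. Let $p'_e$ be complex numbers with $|p'_e-p_e|\le\epsilon p_e$, where $\epsilon\lesssim L/\sqrt n$, and let $l\lesssim L$. Define $T'_{i,l}$ using $p'$ in place of $p$.

The difference $T'_{i,l}-T_{i,l}$ has degree less than $l$ in the $X_e$, so

$$\mathbb E|T'_{i,l}-T_{i,l}|^2=\mathbb E|T'_{i,l}|^2-\mathbb ET_{i,l}^2.$$

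Expand $\mathbb E|T'_{i,l}|^2$ over two paths $\gamma,\gamma'$ from $i$. A pair in both paths contributes the factor $\nu_e+|p'_e-p_e|^2\le p_e$. A pair in only one contributes a factor of modulus at most $\epsilon p_e$.

The terms with $\gamma=\gamma'$ exceed $\mathbb ET_{i,l}^2$ by at most $l\epsilon^2\sum_\gamma p_\gamma$. If $\gamma'$ has $s\ge1$ pairs outside $\gamma$, its term has modulus at most

$$\epsilon^{2s}p_\gamma\prod_{e\in\gamma'\setminus\gamma}p_e.$$

To sum over such $\gamma'$, choose the positions of the $s$ new pairs, in at most $l^s$ ways. Then choose the direction along $\gamma$ of each remaining stretch, in at most $2^{s+1}$ ways. Each new step has total weight at most $\kappa c$. Consequently,

$$\mathbb E|T'_{i,l}-T_{i,l}|^2\le\kappa c^l\Big\{l\epsilon^2+2\sum_{s\ge1}(2\kappa cl\epsilon^2)^s\Big\}\lesssim l\epsilon^2c^l. \tag{S8}$$

We now make this bound uniform. Let $\delta=L/\sqrt n$. On the complex polydisc $\|\eta'-\eta\|_\infty<3\delta$, each $p_e(\eta')$ is holomorphic and equals $p_e\{1+O(\delta)\}$. Put $G(\eta')=\hat\tau_R(\eta')-\hat\tau_R(\eta)$. For $c^R\le n$, (S8) gives $\mathbb E|G(\eta')|\lesssim L^{3/2}(c^R/n)^{1/2}$ at every point of this polydisc.

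By Cauchy's integral formula, the supremum of $|G|$ on the polydisc of radius $\delta$ is at most $2^d$ times its average on the torus of radius $2\delta$. Together with Theorem 2(a), this yields

$$\mathbb E\sup_{\|\eta'-\eta\|_\infty\le\delta}|\hat\tau_R(\eta')-\tau|\lesssim L^5(c^R/n)^{1/2}\qquad(R\ge R_*,\ c^R\le n).$$

Assumptions 1 and 2 with $r=n$ show that the largest eigenvalue of $P$ is $c\{1+O(1/n)\}$. On the event $\|\hat\eta-\eta\|_\infty\le\delta$, it follows that $\hat c=c\{1+O(\delta)\}$. Hence $\hat c^R/c^R\to1$ uniformly over $R\lesssim L$. In particular, $R_*\le\bar R$ and $c^{\bar R}\le n$.

Apply Markov's inequality and a union bound over $O(L)$ values of $R$. With probability tending to one, uniformly over $\mathcal Y_2(\rho)$,

$$|\hat\tau_R(\hat\eta)-\tau|\le s_R\qquad\text{for all }R_*\le R\le\bar R.$$

On this event, $R_*$ satisfies the condition defining $\hat R$. Thus $\hat R\le R_*$ and $|\hat\tau_{\hat R}(\hat\eta)-\tau|\le3s_{R_*}\asymp L^7n^{-\alpha}$. $\square$

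### S1.5 Proof of Theorem 4

The edge probabilities under $\mathbb P_\lambda$ are $p_e^\lambda=\exp(\lambda)p_e\{1+O(1/n)\}$. They satisfy Assumptions 1 and 2 with $c_\lambda$ in place of $c$ and a larger $\kappa$. Lemma S1 therefore applies under $\mathbb P_\lambda$, with the score $U^\lambda_{i,r}=\sum_{e\in J_r(i)}(A_e-p_e^\lambda)$. Whenever $c_\lambda^r\asymp L$, the number $\rho^r$ has the order stated in the theorem.

*Upper bound.* Take the largest $r$ with $c_\lambda^r\le L$. Query the pairs of $J_r(i)$ one at a time, round by round. Stop early if the likelihood ratio of $\mathbb P_\lambda$ to $\mathbb P$ on the queried pairs exceeds $n^{1/4}$.

Let $Q_i\lesssim n^{1/4}$ be the final ratio and $\mathcal G_i$ the information obtained. Let $r_i\le r$ be the largest radius for which $J_{r_i}(i)$ was fully queried. Define $\hat\theta=n^{-1}\sum_iQ_iY_i$.

Put $Y_i'=\mathbb E(Y_i\mid\mathcal G_i)$. The uniform decay condition gives $|Y_i-Y_i'|\le\rho^{r_i}$. Since $Q_i$ is the likelihood ratio on $\mathcal G_i$,

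$$\mathbb E|Q_i(Y_i-Y_i')|\le\mathbb E_\lambda\rho^{r_i},\qquad|\mathbb E(Q_iY_i')-\mathbb E_\lambda Y_i|\le\mathbb E_\lambda\rho^{r_i}.$$

By Lemma S2, the variance of $n^{-1}\sum_iQ_iY_i'$ is $O(L^4c^rn^{-1/2})$. This is negligible because $c^r=L^{O(1)}$.

It remains to bound $\mathbb E_\lambda\rho^{r_i}$. If $r_i<s\le r$, the ratio exceeded $n^{1/4}$ within $J_s(i)$. Hence

$$L\lesssim\sum_{e\in J_s(i)}(A_e+p_e)\lesssim|U_{i,s}^\lambda|+|B_s(i)|.$$

Lemma S1(a) then gives $\mathbb P_\lambda(r_i<s)\le C\exp(-bc_\lambda^{r-s})$. Therefore

$$\mathbb E_\lambda\rho^{r_i}\le\rho^r+C\sum_{s=1}^r\rho^{s-1}\exp(-bc_\lambda^{r-s})\lesssim\rho^r.$$

*Lower bound.* Take the smallest $r$ with $c_\lambda^r\ge ML$, for a constant $M$ chosen below. The edge variances under the two designs are comparable. Lemma S1 and the Paley–Zygmund inequality therefore give $\mathbb P_\lambda(V_{i,r}\ge b_2c_\lambda^r)\ge b_2$, where $b_2>0$ does not depend on $M$. Moreover,

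$$U_{i,r}=U^\lambda_{i,r}+\{\exp(\lambda)-1+O(1/n)\}V_{i,r},\qquad\mathbb E_\lambda(U^\lambda_{i,r})^2\lesssim c_\lambda^r.$$

Let $\beta=\min\{1,|\exp(\lambda)-1|\}/2$ and

$$E_i=\{V_{i,r}\ge b_2c_\lambda^r,\ |U_{i,r}|\ge\beta V_{i,r}\}.$$

Chebyshev's inequality gives $\mathbb P_\lambda(E_i)\ge b_2/2$. Under the observed design, (S1) with $t=\pm\beta/2$ gives

$$\mathbb P(E_i)\le2\exp(-\beta^2b_2ML/4)\le n^{-2}$$

when $M$ is large.

Compare the potential outcomes $Y_i\equiv0$ with $Y_i=\rho^r\mathbf 1(E_i)$. Both lie in $\mathcal Y_\infty(\rho)$, and they produce identical data with probability at least $1-1/n$. Their values of $\theta(\lambda)$ differ by at least $b_2\rho^r/2$. The two risks of any estimator thus sum to at least $(1-1/n)\,b_2\rho^r/2$. $\square$
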